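# Which Dynamic Attributes Can Be Published Serially? A Dichotomy under Event-Level Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In serial data publishing, one event in a person's life can affect every later release. We ask which sensitive attributes can nevertheless be published accurately, and answer this for every attribute that a finite automaton computes from a person's events. We require event-level differential privacy with a fixed $\varepsilon$ over $T$ rounds. After publication, an analyst may count over any group $G$ of the $n$ individuals.

There are exactly two cases. If the attribute cannot display a modular count of events, a record-by-record scheme gives each count with root mean square error $\sqrt{|G|}\cdot\mathrm{polylog}\,T$. If it can, every scheme has worst-case error $\Omega(\min\{n,\sqrt n\,T^{1/2-c}\})$ for each fixed $c>0$ and all large $n,T$. This holds even for a trusted publisher who sees the whole future and is allowed $\delta\le T^{-2}$. In the second case, hiding one event is therefore nearly as expensive as hiding a whole history.

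The lower bound rests on a new inequality. If changing one of $N$ coordinates changes a probability distribution by at most a fixed factor, then its Fourier weight on the $N$ prefix parities is $N^{o(1)}$.

## 1. INTRODUCTION

Hospitals and statistical agencies release tables about the same people again and again. Releases that are safe separately may be unsafe together [19]. Bu, Fu, Wong, Chen and Li [2] showed that the danger depends on how the sensitive attribute evolves. In their model, *transient* values such as a fever can be protected one release at a time. *Permanent* values such as HIV tie the releases together. For these they designed HD-composition, which assumes an adversary with limited knowledge of who participates.

### 1.1 Motivation

Transient and permanent values are only two of many ways in which an attribute can depend on the past. Table 1 lists some others.

| Attribute | How it is updated | Class |
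|---|---|---|
| Fever | reported afresh in each round | acyclic |
| Ever diagnosed with HIV | set once, then kept | acyclic |
| Fever while on therapy | therapy has *start* and *stop* events | acyclic |
| Inpatient | set by *admit* and *discharge* events | acyclic |
| Inpatient | toggled by each *gate crossing* | cyclic |

**Table 1: Five attributes and their classes (Definition 3)**

Two difficulties arise. Firstly, an attribute may remember an event for arbitrarily long and also change in every round. In the third row, deleting one *start* event can erase a long and irregular pattern of values. Noise calibrated to the number of affected releases then grows polynomially in $T$. So does the error of the best locally private protocols for longitudinal data, which is governed by the number of value changes [10, 17].

Secondly, it is unclear when such noise is necessary. The last two rows describe the same status, and each needs only two states. Yet we shall see that the fourth can be published accurately for $\exp(n^{\Omega(1)})$ rounds, while the fifth can be published for only $n^{1+o(1)}$ rounds.

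### 1.2 Contribution

We call an attribute *cyclic* if its value can keep showing the number of occurrences of some event pattern modulo an integer. Otherwise it is *acyclic*. The following table summarizes Theorem 1, for a fixed finite-state attribute and a fixed $\varepsilon$.

| Attribute | Achievable error | Unavoidable error |
|---|---|---|
| acyclic | $\sqrt n\,(\log T)^{O(1)}$ | the exponent of $\log T$ can be arbitrarily large (Theorem 3) |
| cyclic | $\min\{n,\sqrt{nT}\}$ | $\min\{n,\sqrt n\,T^{1/2-o(1)}\}$ |

The positive result uses a method that we call *register composition*. It writes every acyclic attribute as a polynomial in a few stored bits, each of which one event can disturb only on a few time intervals. The publisher need not be trusted. For rare values and independent events, the method bounds the disclosure risk by $1/\ell$, as Bu et al. require, with no limit on participation knowledge.

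The negative result is the harder half. We view the adversary's posterior as the law of a walk in the plane. Changing one event rotates the rest of the walk. We prove that a walk whose law tolerates all such rotations travels at most $N^{1/2+o(1)}$ in $N$ steps, in expectation.

Three restrictions should be noted. Our schemes perturb values rather than generalize them. The constants depend on the automaton and can be large. For a trusted publisher, the lower bound uses the fact that the analyst's group is arbitrary and unknown in advance. For an untrusted publisher, it holds even for the count over everybody.

Section 2 defines the problem and states the dichotomy. Section 3 develops register composition, and Section 4 proves the lower bounds. Section 5 discusses earlier work, and Section 6 concludes.

## 2. PROBLEM DEFINITION

There are $n$ individuals and $T\ge2$ rounds. In each round, each individual has one *event* from a finite set $\Sigma$. An event may record several facts, including absence. The *history* of individual $i$ is a word $x_i\in\Sigma^T$, and $x=(x_1,\dots,x_n)$.

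DEFINITION 1 (ATTRIBUTE). *An attribute is a deterministic automaton over $\Sigma$ with a finite set $Q$ of states, all reachable from the initial state, and a value $\mathrm{val}(q)$ for each state. We write $qw$ for the state reached from $q$ by the word $w$, and $\mathrm{val}(w)$ for the value reached from the initial state.*

For a group $G\subseteq\{1,\dots,n\}$, let $\mathrm{count}(G,v,t)$ be the number of members whose value after round $t$ is $v$. An analyst might form $G$ from the current quasi-identifiers or from any external table.

DEFINITION 2 (SCHEME). *A scheme maps $x$ to a random series $Y$ of tables, and provides an estimate of each $\mathrm{count}(G,v,t)$ from $Y$. Its **error** is the largest root mean square error of an estimate, over all $x,G,v,t$. A scheme is:*

1. ***$(\varepsilon,\delta)$-private** if $\Pr[Y\in E\mid x]\le e^\varepsilon\Pr[Y\in E\mid x']+\delta$ for all measurable $E$ and all $x,x'$ that differ in one event of one individual [7, 8];*
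2. ***serial** if table $t$ is produced from the events up to round $t$;*
3. ***local** if $Y$ has a density of the form $\prod_i k_i(y,x_i)$ with respect to a fixed measure.*

The last condition covers the transcript of every protocol, however interactive, in which individuals randomize their own messages.

DEFINITION 3 (CYCLIC ATTRIBUTE). *An attribute is **cyclic** if there are words $u,a,b$ with $|a|=|b|\ge1$, an integer $p\ge2$ and a nonconstant function $g$ on $\mathbb Z_p$ with the following property. Whenever $w$ is a concatenation of copies of $a$ and $b$, of which $j$ are copies of $b$,*
$$\mathrm{val}(uw)=g(j\bmod p).$$
*Otherwise the attribute is **acyclic**.*

In a counter-free automaton [16], $b^j$ and $b^{j+1}$ act alike for large $j$. Such automata are therefore acyclic. They include all properties of a history definable in first-order logic with order, or in linear temporal logic. The acyclic class is strictly larger. For example, it contains an attribute that keeps a hidden parity, reveals it once, and never changes again.

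THEOREM 1 (DICHOTOMY). *Fix an attribute and $\varepsilon>0$. Constants below depend on these, and in (b) also on $c$.*

*(a) If the attribute is acyclic, there is a serial, local, $(\varepsilon,0)$-private scheme whose estimates are unbiased and have root mean square error*
$$O\big(\sqrt{|G|}\,(\log T)^{3|Q|/2}\big).$$
*It stores $O(\log T)$ numbers per individual and uses $O(\log T)$ arithmetic operations per individual and round.*

*(b) If the attribute is cyclic, fix $c>0$. For all sufficiently large $n$ and $T$, every $(\varepsilon,\delta)$-private scheme with $\delta\le T^{-2}$, serial or not, has error*
$$\Omega\big(\min\{n,\sqrt n\,T^{1/2-c}\}\big).$$
*For local schemes this holds even if $G$ is required to contain everybody.*

*(c) Every attribute has a serial, local scheme with error $O(\min\{n,\sqrt{nT}\})$ that is $(\varepsilon,0)$-private even against a change of one entire history.*

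Part (c) is the standard baseline. Each individual picks one uniformly random round. In that round it adds Laplace noise of scale $2/\varepsilon$ to the indicator vector of its value, and publishes the result multiplied by $T$. In all other rounds it publishes zero. Each entry is unbiased with variance at most $T(1+8/\varepsilon^2)$. Publishing nothing has error at most $n$.

The next lemma relates our privacy requirement to the $\ell$-scarcity of [2]. It is the usual Bayesian reading of differential privacy [15].

LEMMA 1. *Let a scheme be $(\varepsilon,0)$-private. Suppose the events are independent under the adversary's prior, after conditioning on any participation knowledge. Suppose a value $v$ can be held only after an event from $\Gamma\subseteq\Sigma$, and the prior expected number of such events for individual $i$ is at most $e^{-\varepsilon}/\ell$. Then, given all of $Y$, the probability that $i$ ever holds $v$ is at most $1/\ell$.*

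**Proof**: Fix one event of $i$. By independence, the likelihoods of $Y$ under any two values of this event differ by a factor of at most $e^\varepsilon$. Bayes' rule thus raises the probability that the event lies in $\Gamma$ by at most that factor. Sum over the rounds. ∎

## 3. REGISTER COMPOSITION

This section proves Theorem 1(a), so the attribute is acyclic throughout. We begin with the simplest instance of the idea.

EXAMPLE 1. *"Fever while on therapy" is the product of two bits. One event changes the fever bit in one round and the therapy bit on one interval. Each bit can thus be published with polylogarithmic noise. If the noises are independent, the product of the noisy bits is an unbiased estimate of the attribute.*

In general, the bits stored by the automaton are not so well behaved, and we must construct better ones.

### 3.1 Blocks and Equivalent State Sets

Let $E_t$ be the set of maps $Q\to Q$ induced by words of length $t$. These sets are the powers of $E_1$ in a finite semigroup. Hence there is $d\ge1$ with $E_d=E_{2d}$, and then $E_{jd}=E_d$ for all $j\ge1$. A word is *aligned* if its length is a multiple of $d$. A word $w$ *preserves values on* $A\subseteq Q$ if $\mathrm{val}(qw)=\mathrm{val}(q)$ for all $q\in A$.

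LEMMA 2. *If $w$ is aligned and $Aw=A$, then $w$ preserves values on $A$.*

**Proof**: Otherwise $w$ has a cycle in $A$, of some length $p\ge2$, on which the value is not constant. Choose words $b$ and $a$ of length $d$ that act like $w$ and $w^p$. Let $u$ lead from the initial state to the cycle. Then $a$ fixes each state of the cycle and $b$ advances it, so the attribute is cyclic. ∎

Conversely, for a cyclic attribute the aligned word $ba^{d-1}$ has a cycle with nonconstant value. The class of an attribute can therefore be decided by inspecting $E_d$.

Write $A\approx A'$ if there are aligned words $w_0,w'$ such that $Aw_0=A'$, $A'w'=A$, and $w_0$ preserves values on $A$. Such sets have equal size.

LEMMA 3. *The relation $\approx$ is an equivalence. If $A\approx A'$ and $w$ is any aligned word with $Aw=A'$, then $w$ preserves values on $A$, and $A_0\approx A_0w$ for every $A_0\subseteq A$.*

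**Proof**: Reflexivity and transitivity are immediate. By Lemma 2, $w_0w'$ preserves values on $A$. Hence $w'$ preserves values on $A'$, which gives symmetry. By Lemma 2 again, $ww'$ preserves values on $A$, and so $w$ does too. Some power $(ww')^j$ with $j\ge1$ is the identity on $A$. Then $w'(ww')^{j-1}$ maps $A_0w$ back onto $A_0$. ∎

### 3.2 Roles

We treat the $d$ residue classes of rounds separately. For one class, split a history into a block $w_0$ of length less than $d$, followed by blocks $w_1,w_2,\dots$ of length $d$. For the rest of this section, time $t$ means the end of block $t$, and $q_t$ is the state at that time.

For $0\le s\le t$, put
$$I(s,t)=Q\,w_{s+1}\cdots w_t .$$
This is the set of states that remain possible if everything up to time $s$ is forgotten. These sets form a chain:
$$q_t\in I(0,t)\subseteq I(1,t)\subseteq\dots\subseteq I(t,t)=Q .$$

DEFINITION 4 (ROLE). *For $1\le j\le|Q|$, the role $y_j(t)$ is the $\approx$-class of the set of size $j$ in this chain, or $\bot$ if there is none. The role $y_0(t)$ is $\mathrm{val}(q_t)$.*

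The top role $y_{|Q|}$ is constant. The next lemma says that a changed event leaves the high roles alone, and that these then determine the low roles.

LEMMA 4. *Let two histories differ only in block $t_0$. The times $t\ge t_0$ can be split into at most $|Q|$ intervals, each with an index $k\ge1$, such that on each interval:*

1. *the roles $y_j$ with $j\ge k$ agree in the two histories;*
2. *in each history, $y_0,\dots,y_{k-1}$ are functions of $y_k$.*

**Proof**: The set $I(t_0,t)$ is the same in both histories, and its size does not increase with $t$. Consider the interval on which its size is $k$. Every set of size at least $k$ in the chain equals $I(s,t)$ for some $s\ge t_0$. This proves the first claim.

For the second, take $t<t'$ in the interval with $y_k(t)=y_k(t')$. Put $A=I(t_0,t)$ and $w=w_{t+1}\cdots w_{t'}$. Then $Aw=I(t_0,t')\approx A$. Since $q_t\in A$, Lemma 3 gives $y_0(t')=y_0(t)$.

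At both times, sets of size less than $k$ arise only from $s<t_0$. For such $s$ we have $I(s,t)\subseteq A$, so Lemma 3 gives $I(s,t')=I(s,t)w\approx I(s,t)$. Hence $y_j(t')=y_j(t)$ for $1\le j<k$. ∎

### 3.3 Registers

DEFINITION 5 (REGISTER). *Let $0\le j<|Q|$, and let $\eta=(\eta_j,\dots,\eta_{|Q|})$ be a tuple of possible role values. Consider the latest time $t'\le t$ at which $y_l(t')=\eta_l$ for all $l>j$. The register $R_\eta(t)$ is 1 if such a time exists and $y_j(t')=\eta_j$. Otherwise it is 0.*

The number $\kappa$ of registers depends only on the attribute. They determine the current value through the identity
$$\mathbf 1[\mathrm{val}(q_t)=v]=\sum_{\eta:\ \eta_0=v}\ \prod_{j=0}^{|Q|-1}R_{(\eta_j,\dots,\eta_{|Q|})}(t), \tag{1}$$
where $\eta$ ranges over full tuples whose top entry is the constant top role.

To see this, suppose that $\eta_l=y_l(t)$ for all $l>j$. Then the latest matching time is $t$ itself, so the $j$-th factor equals $\mathbf 1[\eta_j=y_j(t)]$. By downward induction on $j$, the product is 1 for the tuple of current roles and 0 for every other tuple.

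LEMMA 5. *Let two histories differ in one block. The difference between their sequences $R_\eta(\cdot)$ is a sum of at most $3|Q|$ interval indicators with signs $\pm1$.*

**Proof**: The difference is zero before $t_0$. Fix an interval from Lemma 4, with index $k$. Call a time in it a *visit* if the roles above $j$ match $\eta$. In each history, the register keeps its old content until the first visit.

If $j\ge k$, the two histories have the same visits and the same $y_j$. Their registers then agree from the first visit on.

If $j<k$, every visit has $y_k=\eta_k$. Within each history, $y_j$ is therefore the same at every visit, and the register changes at most once.

In both cases the difference is constant on each of at most three subintervals. ∎

### 3.4 Anonymization Algorithm and Privacy Guarantee

We perturb each register with the binary tree mechanism [4, 8]. Cover the times $0,\dots,T$ by a dyadic tree with $L=O(\log T)$ levels. For each individual, residue class, register and dyadic interval, draw an independent Laplace variable of scale $6d\kappa|Q|L/\varepsilon$.

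At time $t$, add to each register the $L$ variables whose intervals contain $t$. For each value $v$, publish the right side of (1), evaluated on the noisy registers. To estimate a count, add the published entries over $G$.

**Proof of Theorem 1(a)**: Every interval is a disjoint union of at most $2L$ dyadic intervals. One changed event lies in one block for each of the $d$ residue classes. By Lemma 5, its effect on all registers can be cancelled by shifting the Laplace variables by a vector of $\ell_1$ norm at most $d\kappa\cdot3|Q|\cdot2L$. The shift changes their joint density by a factor of at most $e^\varepsilon$. This proves privacy.

Each noisy register is unbiased and has second moment $O(\log^3T)$. The $|Q|$ factors in a product of (1) are different registers, so their noises are independent. Each published entry is therefore unbiased and has variance $O((\log T)^{3|Q|})$. Independence across individuals gives the error bound.

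The chain at time $t+1$ is obtained by applying $w_{t+1}$ to the chain at time $t$ and adjoining $Q$. Roles and registers thus need only constant memory. Only $L$ noise variables per register are in use at any time. ∎

## 4. LOWER BOUNDS

The main tool is an inequality about probability distributions. Fix $p\ge2$, a $p$-th root of unity $\omega\ne1$, and $\Lambda\ge1$. For $\xi\in\mathbb Z_p^N$, put
$$\chi_t(\xi)=\omega^{\xi_1+\dots+\xi_t}.$$
The *defect* of a distribution $\mu$ is
$$D(\mu)=\sum_{(\xi,\xi')}\big(\mu(\xi)-\Lambda\mu(\xi')\big)_+ ,$$
where the sum is over ordered pairs that differ in exactly one coordinate. The defect is zero when every such change alters the probability by a factor of at most $\Lambda$.

THEOREM 2 (CHAIN INEQUALITY). *For every $c>0$ there is $C=C(p,\Lambda,c)$ such that, for all $N$ and all distributions $\mu$ on $\mathbb Z_p^N$,*
$$\sum_{t=1}^N|\mathbb E_\mu\chi_t|^2\le C\big(N^c+N\,D(\mu)\big).$$

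The nesting of the prefixes is essential. For $\Lambda>1$, a biased product distribution can have zero defect and weight $\Omega(N)$ on the single coordinates.

We first prove a weak bound whose exponent deteriorates with $\Lambda$. We then apply it across *spatial scales* instead of times. This shows that a walk built from the $\chi_t$ can drift at only a bounded number of scales at once. The final step shows that so little drift costs only a constant factor.

### 4.1 Preliminary Analysis

LEMMA 6. *Let $\nu$ be a distribution on a power of $\mathbb Z_p$, and let $X_1,\dots,X_r$ be complex functions bounded by 1, where $r=2^h$. Suppose that for each $m<r$ there is a permutation $\pi_m$ such that:*

1. *the points of each orbit of $\pi_m$ agree outside one coordinate;*
2. *$X_l\circ\pi_m=X_l$ for $l\le m$, and $X_l\circ\pi_m=\omega X_l$ for $l>m$.*

*Then $\min_m|\mathbb E_\nu X_m|^2\le(1-\frac1{2\Lambda})^h+\Lambda D(\nu)$.*

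**Proof**: Put $\theta=1-1/\Lambda$. Suppose $|F|\le1$ and $F\circ\pi_m=\omega F$. Then $F$ sums to zero on each orbit. Let $\nu_*(\xi)$ be the minimum of $\nu$ on the orbit of $\xi$. Since $0\le\nu-\nu_*=\theta\nu+(\nu-\Lambda\nu_*)/\Lambda$, we get
$$|\mathbb EF|=\Big|\sum_\xi(\nu-\nu_*)F\Big|\le\theta\,\mathbb E|F|+D(\nu). \tag{2}$$

Multiply each $X_m$ by a constant phase so that $\mathbb EX_m\ge0$. Let $v_j$ be the largest value of $\mathbb E|U|^2$, where $U$ is the average of the $X_m$ over a dyadic block of $2^j$ indices. For the averages $U,U'$ of two sibling blocks, in that order, apply (2) to $F=\overline UU'$. This gives
$$v_{j+1}\le\frac{1+\theta}2\,v_j+\frac{D(\nu)}2 .$$
Since $v_0\le1$, we obtain $v_h\le(1-\frac1{2\Lambda})^h+\Lambda D(\nu)$. Finally, $\min_m\mathbb EX_m\le\sqrt{v_h}$. ∎

### 4.2 Few Scales Are Biased

Fix complex weights $\phi_t$ with $|\phi_t|\le1$. For $\xi\sim\mu$, consider the planar walk
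$$S_t=\sum_{u\le t}\phi_u\chi_u,\qquad 0\le t\le N.$$
Adding 1 to $\xi_{t+1}$ multiplies every increment after time $t$ by $\omega$.

DEFINITION 6 (MOVE). *Let $s\ge1$. An $s$-move from time $t$ chooses a point $z$ uniformly in the disc of radius $s$ about $S_t$. It ends at the first $u\ge t$ with $|S_u-z|\ge2s$, or at $N$ if there is none. Let $F_s(t)$ be its displacement, averaged over $z$ and divided by $4s$.*

During a move the walk stays within $4s$ of $S_t$, so $|F_s(t)|\le1$. A move that ends before $N$ has displacement at least $s$ in modulus. The function $F_s(t)$ depends only on the increments after $t$, and is multiplied by $\omega$ when they are.

The random center makes $F_s$ stable. If $t\le t'$ and the walk stays within $d<s$ of $S_t$ during $[t,t']$, then
$$|F_s(t)-F_s(t')|\le2d/s. \tag{3}$$
Indeed, at most a fraction $2d/(\pi s)$ of either disc lies outside the other. For a center in both discs, the two moves end at the same time, and their displacements differ by at most $d$. The left side of (3) is thus at most $d/(4s)+4d/(\pi s)$.

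Fix an integer $B\ge64$. We say that *scale $j\ge1$ is biased at time $t$* if
$$\big|\mathbb E[F_{B^j}(t)\mid\xi_1,\dots,\xi_t]\big|\ge1/B .$$
No scale is biased at time $N$. Let $D_t$ be the defect of the conditional law of $(\xi_{t+1},\dots,\xi_N)$ given $\xi_1,\dots,\xi_t$. Put $D^*=1/(8\Lambda B^2)$.

LEMMA 7. *There is $R=R(B,\Lambda)$ such that, whenever $D_t\le D^*$, at most $R$ scales are biased at time $t$.*

**Proof**: Choose $h$ with $(1-\frac1{2\Lambda})^h<1/(8B^2)$, and put $r=2^h$ and $R=2r$. We work under the conditional law at time $t$. If more than $R$ scales are biased, choose $r$ of them with no two consecutive. Their radii $s_1<\dots<s_r$ satisfy $s_{m+1}\ge B^2s_m$.

Let $\rho_0=t$. Let $\rho_m$ be the first time after $\rho_{m-1}$ at which the walk is at distance at least $3s_m$ from $S_{\rho_{m-1}}$, or $N$ if there is none. Put $X_m=F_{s_m}(\rho_{m-1})$. Every $s_m$-move from $\rho_{m-1}$ has ended by time $\rho_m$.

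During $[t,\rho_{m-1}]$ the walk stays within $\sum_{l<m}4s_l\le8s_m/B^2$ of $S_t$. By (3),
$$|X_m-F_{s_m}(t)|\le16/B^2\le1/(2B).$$
Hence $|\mathbb EX_m|\ge1/(2B)$ for every $m$.

Let $\pi_m$ add 1 to the coordinate $\xi_{\rho_m+1}$, and do nothing if $\rho_m=N$. This rotates the walk after time $\rho_m$, so it preserves every $\rho_l$. It fixes $X_1,\dots,X_m$ and multiplies the later $X_l$ by $\omega$. (If $\rho_m=N$, the later $X_l$ are zero.) Lemma 6 now gives
$$\frac1{4B^2}<\frac1{8B^2}+\Lambda D^*=\frac1{4B^2},$$
a contradiction. ∎

### 4.3 Few Biased Scales Force Diffusion

Let $J=[\sigma,\tau]$, where $\sigma\le\tau\le N$ are stopping times. Put $|J|=\sum_{\sigma<u\le\tau}|\phi_u|$. A *$j$-crossing* is a time interval across which $S$ changes by at least $B^j$. Let $n_j(J)$ be the largest number of $j$-crossings in $J$ with disjoint interiors. Put
$$\lambda=2200/B^2<1,\qquad C_r=(2/\lambda^2)^{r+1}.$$

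LEMMA 8. *Let $j,r\ge0$. Suppose that, at every time in $[\sigma,\tau)$, at most $r$ of the scales $1,\dots,j$ are biased. Then*
$$\mathbb E\,n_j(J)\le C_r\lambda^j\,\mathbb E|J| .$$

**Proof**: We use induction on $j$, for all $r$ and $J$ at once. For $j\le1$ the claim follows from $n_j(J)\le|J|$. Now let $j\ge1$, assume the hypothesis for $j+1$, and put $s=B^j$.

*Moves.* Make successive $s$-moves from $\sigma_0=\sigma$. Move $k$ runs from $\sigma_k$ to $\sigma_{k+1}$ and has displacement $\Delta_k$. Its center is $S_{\sigma_k}+sU_{k+1}$. Here the $U_k$ are uniform in the unit disc and independent of each other and of $\xi$.

Let $\sigma'_k$ be the first time $u\ge\sigma_k$ at which scale $j$ is not biased or $|S_u-S_{\sigma_k}|\ge s/B$. Then $\sigma'_k\le\sigma_{k+1}$. Call move $k$ *bad* if $|S_{\sigma'_k}-S_{\sigma_k}|\ge s/B$, and *good* otherwise.

Let $\mathcal H_k$ be generated by $U_1,\dots,U_k$ and the coordinates of $\xi$ up to time $\sigma'_k$. These fields increase with $k$, and $\Delta_k$ is $\mathcal H_{k+1}$-measurable. For a good move, scale $j$ is not biased at $\sigma'_k$. Since $U_{k+1}$ is fresh, (3) gives
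$$|\mathbb E[\Delta_k\mid\mathcal H_k]|=4s\,\big|\mathbb E[F_s(\sigma_k)\mid\mathcal H_k]\big|\le4s\Big(\frac1B+\frac2B\Big)=\frac{12s}B. \tag{4}$$

Let $M$ be the number of $k\ge1$ with $\sigma_k<\tau$. Moves $0,\dots,M-1$ end before $\tau$, so they are $j$-crossings in $J$. Thus $M\le n_j(J)$.

For $k\ge1$, put $Z_k=\Delta_k-\mathbb E[\Delta_k\mid\mathcal H_k]$ if move $k$ is good and $\sigma_k<\tau$. Otherwise put $Z_k=0$. Both conditions are $\mathcal H_k$-measurable. The $Z_k$ are therefore martingale differences, and $\sum_k\mathbb E|Z_k|^2\le16s^2\,\mathbb EM$.

*From crossings to runs of moves.* If $M=0$, there is no $(j+1)$-crossing in $J$. Otherwise, assign to each $u\in J$ the largest $k\in[1,M]$ with $\sigma_k\le u$, or $k=1$ if there is none. This assignment is monotone, and $|S_u-S_{\sigma_k}|\le8s$.

Crossings with disjoint interiors therefore give disjoint runs of consecutive moves among $1,\dots,M-1$. On the run of a $(j+1)$-crossing,
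$$\Big|\sum\Delta_k\Big|\ge(B-16)s\ge Bs/2 .$$
By (4), each such run is of at least one of three kinds.

[CASE 1]: $|\sum Z_k|\ge Bs/4$ on the run. Follow the partial sums of the $Z_k$, and mark each index at which they have moved at least $Bs/8$ since the previous mark. Every run of this kind contains a mark. By orthogonality of martingale increments, the expected number of marks is at most
$$\frac{16s^2\,\mathbb EM}{(Bs/8)^2}=\frac{1024\,\mathbb EM}{B^2}.$$

[CASE 2]: the run has at least $B^2/48$ moves. There are at most $48M/B^2$ such runs.

[CASE 3]: the run contains a bad move. Put $J_k=[\sigma_k\wedge\tau,\sigma'_k\wedge\tau]$. For a bad move with $k\le M-1$, the interval $J_k$ is a $(j-1)$-crossing. There are thus at most $\sum_kn_{j-1}(J_k)$ such runs.

Adding the three cases gives
$$\mathbb E\,n_{j+1}(J)\le\frac\lambda2\,\mathbb E\,n_j(J)+\sum_k\mathbb E\,n_{j-1}(J_k). \tag{5}$$

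*Using the bias budget.* Scale $j$ is biased throughout $J_k$, apart from its right endpoint. So at most $r-1$ of the scales below $j$ are biased there. If $r=0$, each $J_k$ is a single point and contributes nothing.

Given all the $U_l$, the endpoints of $J_k$ are stopping times for $\xi$, and the induction hypothesis applies. Also $\sum_k|J_k|\le|J|$. The right side of (5) is therefore at most
$$\Big(\frac{C_r}2\lambda^{j+1}+C_{r-1}\lambda^{j-1}\Big)\mathbb E|J|=C_r\lambda^{j+1}\,\mathbb E|J| .\qquad∎$$

**Proof of Theorem 2**: Write $\lambda=B^{-q}$, so that $q=2-\log_B2200$. Choose $B$ so large that $q>1$ and $2/q-1\le c$.

Revealing one coordinate removes some pairs from the sum defining the defect. Hence $D_t$ is a nonnegative supermartingale with $D_0=D(\mu)$. Let $\tau$ be the first $t$ with $D_t>D^*$, or $N$ if there is none. The maximal inequality gives $\Pr[\tau<N]\le D(\mu)/D^*$.

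Let $\beta_1\ge\dots\ge\beta_N$ be the numbers $|\mathbb E\chi_t|$ in decreasing order, and fix $k$. At the times giving the $k$ largest values, choose $\phi_t$ of modulus 1 with $\phi_t\mathbb E\chi_t=|\mathbb E\chi_t|$. At the other times put $\phi_t=0$.

Lemmas 7 and 8, applied to $[0,\tau]$, give
$$\Pr[|S_\tau|\ge B^j]\le C_R\,k\,B^{-qj}\qquad(j\ge0).$$
Since $q>1$, integration yields $\mathbb E|S_\tau|\le C'k^{1/q}$, with $C'$ independent of $k$, $N$ and $\mu$. Therefore
$$k\beta_k\le\mathbb ES_N\le C'k^{1/q}+k\,D(\mu)/D^* .$$
As $\beta_k\le1$, it follows that $\beta_k^2\le2C'^2k^{2/q-2}+2D(\mu)/D^*$. Summing over $k$ proves the theorem. ∎

### 4.4 From Posteriors to Errors

The next lemma is a standard testing argument. Its local half follows the pattern of [6]. We write $x_{-i}$ for all histories other than $x_i$.

LEMMA 9. *Draw the histories independently from one distribution $P$. Let $f$ indicate that a history has value $v$ after round $t$. Let $\psi$ be a function of a history with $\mathbb E\psi=0$, $|\psi|\le1$ and $\gamma=\mathbb E[\psi f]>0$. Put $m_i=\mathbb E[\psi(x_i)\mid Y,x_{-i}]$, and suppose $\sum_i\mathbb Em_i^2\le nW$, where $W>0$. Then the scheme has error at least*
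$$\frac\gamma8\min\Big\{\frac n2,\sqrt{\frac n{2W}}\Big\}-\frac{\sqrt n}2 .$$
*For a local scheme, this holds for the group of all individuals.*

**Proof**: Put $\alpha=\min\{1/2,(2nW)^{-1/2}\}$. We compare two experiments.

In experiment 0, each individual joins $G$ independently with probability $1/2$. In experiment 1, individual $i$ joins with probability $(1+\alpha\psi(x_i))/2$. In both, $G$ is uniformly distributed. The relative entropy between the two laws of $(Y,G)$ is thus the mutual information $I(G;Y)$ in experiment 1.

Let $G_i$ be the membership bit of $i$. These bits are independent, and $G_1,\dots,G_{i-1}$ are generated from $x_{-i}$. Hence
$$I(G;Y)\le\sum_iI(G_i;Y,x_{-i})\le\alpha^2\sum_i\mathbb Em_i^2\le\frac12 .$$
The middle step holds because a coin with probability $(1+z)/2$ has relative entropy at most $z^2$ from a fair coin. By Pinsker's inequality, the two laws are within total variation distance $1/2$.

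The expected counts in the two experiments differ by $\Delta=\alpha\gamma n/2$. Compare the estimate with their midpoint. In at least one experiment, it is at distance $\Delta/2$ or more from the expected count with probability at least $1/4$. Its root mean square distance from that expectation is then at least $\Delta/4$. The count itself has standard deviation at most $\sqrt n/2$, so the triangle inequality gives the bound.

For a local scheme, let $G$ be everybody. Draw the histories from $P$ in experiment 0 and from $(1+\alpha\psi)P$ in experiment 1. In experiment 0 they are independent given $Y$. So $m_i$ depends only on $Y$, and the likelihood ratio of $Y$ is $\prod_i(1+\alpha m_i)$.

We have $\mathbb Em_i=0$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. The relative entropy is therefore again at most $\alpha^2nW\le1/2$. The expected counts differ by $\alpha\gamma n$, and we conclude as before. ∎

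**Proof of Theorem 1(b)**: We may assume $c<1/2$. Take $u,a,b,p,g$ from Definition 3, and put $N=\lfloor(T-|u|)/(p|a|)\rfloor=\Theta(T)$. Each individual draws a uniform $\xi\in\mathbb Z_p^N$, with coordinates written as $0,\dots,p-1$. Its history is
$$u\ b^{\xi_1}a^{p-\xi_1}\cdots b^{\xi_N}a^{p-\xi_N},$$
followed by fixed padding. Its value after the $j$-th segment is $g(\xi_1+\dots+\xi_j)$.

Fix $v$ in the range of $g$. Let $f_j$ indicate that this value is $v$, and put $\psi_j=f_j-\mathbb Ef_j$. Then $\mathbb E[\psi_jf_j]=\mathrm{Var}f_j\ge1/(2p)$. Fourier expansion on $\mathbb Z_p$ and the Cauchy–Schwarz inequality give, for every distribution $\mu$,
$$(\mathbb E_\mu\psi_j)^2\le\sum_{\omega^p=1,\ \omega\ne1}\big|\mathbb E_\mu\,\omega^{\xi_1+\dots+\xi_j}\big|^2. \tag{6}$$

Fix $i$ and $x_{-i}$. Let $k(\xi,y)$ be the density of $Y$ when individual $i$ draws $\xi$, and let $\mu_y$ be the posterior of $\xi$. Changing one coordinate of $\xi$ changes at most $p|a|$ events. Put $\Lambda=e^{p|a|\varepsilon}$. Applying privacy once per changed event gives
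$$\int\big(k(\xi,y)-\Lambda k(\xi',y)\big)_+\le p|a|\Lambda\delta$$
for any $\xi,\xi'$ that differ in one coordinate. Consequently
$$\mathbb E\,D(\mu_Y)=p^{-N}\sum_{(\xi,\xi')}\int\big(k(\xi,y)-\Lambda k(\xi',y)\big)_+=O(N\delta).$$

By Theorem 2 and (6),
$$\sum_{j=1}^N\mathbb E\big(\mathbb E_{\mu_Y}\psi_j\big)^2=O(N^c+N^2\delta)=O(T^c).$$
Average over $x_{-i}$ and over $i$. For some $j$, Lemma 9 then applies with $W=O(T^{c-1})$ and $\gamma\ge1/(2p)$. For large $n$ and $T$, the subtracted term $\sqrt n/2$ is at most half the main term. This gives error $\Omega(\min\{n,\sqrt n\,T^{(1-c)/2}\})$, which implies the claim. ∎

### 4.5 The Logarithmic Exponent Is Unbounded

Consider $k$ switches. An event may set any of them on or off and leave the others unchanged. The value is the parity of the number of switches that are off. Every word acts idempotently, so this attribute is acyclic.

THEOREM 3. *Fix $k\ge1$ and $\varepsilon>0$. For large $T$ and $n\ge T^2$, the least error of an $(\varepsilon,0)$-private scheme for this attribute is $\Omega(\sqrt n\,(\log T)^k)$ and $O(\sqrt n\,(\log T)^{3k/2})$.*

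**Proof**: One event changes each switch by a constant on one interval. For the upper bound, perturb the $k$ switches as in Section 3.4, encoded as $\pm1$, and multiply them.

For the lower bound, put $m=\lfloor T^{1/k}\rfloor$. Label the first $m^k$ rounds lexicographically by $t=(t_1,\dots,t_k)\in\{1,\dots,m\}^k$. For each prefix $(t_1,\dots,t_{j-1})$ with $1\le j\le k$, draw an independent uniform threshold $\theta_j=\theta(t_1,\dots,t_{j-1})\in\{1,\dots,m\}$.

Set switch $j$ on at the first round with this prefix. Set it off at the first such round with $t_j=\theta_j$, with *off* taking precedence. The switch is then on exactly when $t_j<\theta_j$. Later rounds have fixed events.

Changing one threshold changes at most two events. Let $\mu$ be the posterior of one individual's thresholds, given $Y$ and the other histories. Under $\mu$, each threshold takes any given value with probability at most $e^{2\varepsilon}/m$, even conditionally on all the other thresholds.

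Put
$$H(l,\theta)=\frac1{\theta-l-1/2},\qquad\Psi_t=\prod_{j=1}^kH(t_j,\theta_j).$$
The matrix $H$ has operator norm at most $\pi$. Indeed, it is a section of a Toeplitz matrix whose symbol has constant modulus $\pi$. Condition on all thresholds except $\theta_1$, use this norm bound, and repeat at each lower level. For all real coefficients $c_t$, this gives
$$\mathbb E_\mu\Big(\sum_tc_t\Psi_t\Big)^2\le\Big(\frac{\pi^2e^{2\varepsilon}}m\Big)^k\sum_tc_t^2 .$$
Taking $c_t=\mathbb E_\mu\Psi_t$ and applying Jensen's inequality, we obtain
$$\sum_t(\mathbb E_\mu\Psi_t)^2\le(\pi^2e^{2\varepsilon}/m)^k .$$

Call $t$ *central* if every $t_j$ lies in $[m/4,3m/4]$. For large $m$ there are at least $(m/3)^k$ central rounds. For one of them, Lemma 9 therefore applies to $\psi=2^{-k-1}(\Psi_t-\mathbb E\Psi_t)$ with $W=(3\pi^2e^{2\varepsilon})^km^{-2k}$.

The indicator of even parity is $f=(1+\mathrm{sign}\,\Psi_t)/2$. For $l\in[m/4,3m/4]$ we have $\sum_\theta|H(l,\theta)|\ge\ln m$ and $|\sum_\theta H(l,\theta)|\le2$. Hence
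$$\gamma=\mathbb E[\psi f]\ge2^{-k-2}\,\frac{(\ln m)^k-2^k}{m^k}.$$
Since $n\ge m^{2k}$, Lemma 9 gives error $\Omega(\sqrt n\,(\log m)^k)$. ∎

## 5. RELATED WORK

**Serial anonymization.** Xiao and Tao [19] introduced $m$-invariance for tables with insertions and deletions. Bu et al. [2] separated permanent from transient values, and their distinction is the starting point of this paper. Wong et al. [18] studied the risk of ever being linked to a changing value. These methods publish true values inside generalized groups, and each treats particular kinds of dynamics.

**Continual and longitudinal privacy.** Event-level privacy and the tree mechanism are due to Dwork et al. [8] and Chan et al. [4]. Event-level privacy is a case of the per-attribute privacy studied by Ghazi et al. [12].

Erlingsson et al. [10] track a bit with at most $k$ changes under local privacy. Ohrimenko, Wirth and Wu [17] improved their error to $\sqrt{kn}$, up to logarithmic factors. Those protocols protect whole histories, which is a stronger guarantee than ours, and their bounds grow as $\sqrt T$ when $k$ is proportional to $T$. Theorem 1 identifies exactly the finite-state attributes for which event-level privacy removes this growth.

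Bun et al. [3] release synthetic longitudinal data for particular query classes. Jain et al. [13] show that deletions force polynomial error in counting distinct elements, even at event level. Finkbeiner and Scheerer [11] add calibrated noise to stream monitors. We know of no earlier classification of attributes by their cost under event-level serial publication.

**Lower bounds.** Known local and shuffle-model lower bounds for parities [5, 14] use privacy for a person's entire input. In the pure local model, this bounds the posterior density and hence its total Fourier weight. Event-level privacy allows that total weight to be exponentially large, which is why Theorem 2 is needed. The Hilbert kernel in Section 4.5 is a classical tool for lower bounds on prefix sums.

**Automata.** The chains of image sets in Section 3 come from the holonomy decomposition of automata [9]. Passing to blocks of a stable length is also standard. Aaronson, Grier and Schaeffer [1] use it in their classification of regular languages by quantum query complexity, which served as a model for the form of Theorem 1. Their boundary is star-freeness, up to blocking. Ours differs, because a counter is costly here only if it can be displayed repeatedly.

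## 6. CONCLUSIONS

For a finite-state attribute under event-level privacy, the cost of serial publication is governed by one decidable property. Permanent values, transient values and all other acyclic attributes cost only polylogarithmic factors in the number of rounds. An attribute that displays a modular count costs almost as much as protecting entire histories.

Two quantitative gaps remain. We do not know the exact power of $\log T$ for a given acyclic attribute, or the true growth of the $N^{o(1)}$ factor in the chain inequality. It would also be useful to classify attributes with unbounded state, such as balances and queues.
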